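\documentclass[10pt]{article}
\usepackage{charter,fullpage,amsmath,amssymb,amsthm,cite,float}
\usepackage{algorithm,algpseudocode,enumitem}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Psf{\mathsf{P}}
\def\Gsf{\mathsf{G}}
\def\Ghat{\widehat{\mathsf{G}}}
\def\Fsf{\mathsf{F}}
\def\Asf{\mathsf{A}}
\def\Bsf{\mathsf{B}}
\def\Hsf{\mathsf{H}}
\def\sgn{\mathsf{sgn}}
\def\prox{\mathsf{prox}}
\def\signProx{\mathsf{signProx}}
\def\signSGD{\mathsf{signSGD}}
\def\defn{\,\triangleq\,}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large One-Bit Stochastic Fixed-Point Iteration\\ Has Quasi-Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
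One-bit proximal algorithms look for a fixed point of an operator using only the signs of a stochastic estimate of its residual. For minimization problems, they converge at a polynomial rate. We prove that no algorithm can extend this guarantee to firmly nonexpansive operators. For every sufficiently small fixed level of relative noise, measured in the $\ell_1$-norm, reaching an average residual $\eps$ per coordinate requires $\exp(\Omega(\log^2(1/\eps)))$ sign vectors. The bound holds for all adaptive randomized algorithms, in dimension polynomial in $1/\eps$, and even for contractions. The same estimates solve the problem in polynomially many iterations when they are not compressed. A sign iteration with power-law memory attains the lower bound up to the constant in the exponent.
\end{abstract}

\section{Introduction}

Many algorithms in signal processing compute a fixed point of an operator $\Psf:\R^n\to\R^n$, that is, a zero of the residual
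\begin{equation}
\Gsf(x)\defn x-\Psf(x).
\end{equation}
The basic example is the proximal-gradient mapping $\Psf(x)=\prox_{\gamma r}(x-\gamma\nabla d(x))$ for minimizing $f=d+r$. Much of proximal theory, however, needs no objective function. It rests on the \emph{firm nonexpansiveness} of $\Psf$,
\begin{equation}
\label{Eq:Firm}
\ip{\Gsf(x)-\Gsf(y)}{x-y}\ge\|\Gsf(x)-\Gsf(y)\|_2^2,\quad\forall x,y\in\R^n.
\end{equation}
This property is shared by proximals, resolvents of monotone operators, and the Douglas--Rachford mapping behind ADMM~\cite{EB92}. Such conditions also underlie plug-and-play imaging, where a denoiser replaces the proximal~\cite{SWK19,PRTW21}. With exact evaluations, the optimal rate for the residual after $T$ iterations is $\Theta(1/T)$~\cite{Lieder21,PR22}.

When $\Psf$ is evaluated at remote nodes, sending the residual can dominate the cost. Building on $\signSGD$~\cite{BWAA18}, Xu and Kamilov~\cite{XK18} introduced $\signProx$, which transmits only the signs of a stochastic estimate $\Ghat(x)$. Under smoothness assumptions on $d$ and $r$, they proved a polynomial rate comparable to that of the uncompressed method. Their analysis has two ingredients. The entries with wrong signs carry a small part of $\|\Gsf(x)\|_1$, and the remaining entries decrease the objective. This raises the question of whether one-bit methods, like other proximal methods, can rely on~\eqref{Eq:Firm} in place of an objective.

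In this paper, we show that doing so has a superpolynomial cost, and we determine that cost. Our main result is a lower bound of $\exp(\Omega(\log^2(1/\eps)))$ queries for \emph{every} algorithm that observes the signs of an unbiased estimate with a small fixed relative error. It covers all step-size rules, momentum, extragradient steps, and majority vote. Two upper bounds complete the picture. The first matches the lower bound up to the constant in the exponent. The second shows that, with the same signs, $\signProx$ has a polynomial rate for composite minimization, even when $r$ is nonsmooth.

Failures of particular sign methods are well known, and motivated error feedback~\cite{KRSJ19}. Compressed methods for monotone problems have been analyzed with unbiased compressors or error feedback~\cite{BRDRG22}. The closest work to ours concerns Euclidean relative errors. Vasin et al.~\cite{Vasin25} proved that the extragradient method tolerates a relative error of order $\kappa^{-1/2}$ at condition number $\kappa$. Vasin and Gasnikov~\cite{VG26} proved that a fixed relative error rules out the optimal accelerated rate in convex minimization. Their lower bounds are polynomial, as are the $\ell_1$ lower bounds for stochastic minimization in~\cite{TYZ26}. Exact signs are known to suffice for efficient search under coordinatewise structure, such as contractivity in the maximum norm~\cite{CLY24} or diagonal dominance~\cite{AGZG26}. We are not aware of an earlier superpolynomial lower bound for the problem studied here.

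\begin{figure*}[t]
\begin{minipage}[t]{.49\textwidth}
\begin{algorithm}[H]
\caption{$\signProx$~\cite{XK18}}\label{Alg:Sign}
\begin{algorithmic}[1]
\State \textbf{input:} $x^0=0$ and $\alpha>0$
\For{$t=0,1,\dots$}
\State $s^t\leftarrow\sgn(\Ghat(x^t))$
\State $x^{t+1}\leftarrow x^t-\alpha s^t$
\EndFor
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{.49\textwidth}
\begin{algorithm}[H]
\caption{$\signProx$ with power-law memory}\label{Alg:Frac}
\begin{algorithmic}[1]
\State \textbf{input:} $x^0=0$, $\alpha>0$, and $\beta,\rho\in(0,1)$
\For{$t=0,1,\dots$}
\State $s^t\leftarrow\sgn(\Ghat(x^t))$
\State $x^{t+1}\leftarrow-\alpha\sum_{j=0}^t\kappa_j s^{t-j}$
\EndFor
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{figure*}

\section{Main results}

We begin with the information available to an algorithm, and then state the lower and upper bounds. Logarithms are natural, and $\sgn(0)=1$.

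\subsection{Fixed-point iteration using signs}

\begin{assumption}
\label{As:Main}
We consider the following problems.
\begin{enumerate}[label=(\alph*)]
\item The operator $\Psf$ satisfies~\eqref{Eq:Firm}.
\item It has a fixed point $x^\ast$ with $\|x^\ast\|_\infty\le1$.
\item Each query at $x$ draws a fresh unbiased estimate $\Ghat(x)$ of $\Gsf(x)$, whose law depends only on $x$. The vector $\sigma(x)$ of its coordinatewise standard deviations satisfies
$$\|\sigma(x)\|_1\le\eta\|\Gsf(x)\|_1,\quad\text{where}\quad0<\eta\le1/8.$$
\end{enumerate}
\end{assumption}

\noindent
The quantity $\|\sigma\|_1$ is the measure of noise used in~\cite{BWAA18,XK18}. Those papers bound it in absolute terms and use growing mini-batches. Here it is bounded relative to the residual, after any mini-batching, so that there is no noise floor. A wrong sign in coordinate $i$ implies $|\Gsf(x)_i|\le|\Ghat(x)_i-\Gsf(x)_i|$. Therefore,
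\begin{equation}
\label{Eq:Corr}
\E\,\ip{\sgn(\Ghat(x))}{\Gsf(x)}\ge\|\Gsf(x)\|_1-2\|\sigma(x)\|_1\ge\tfrac34\|\Gsf(x)\|_1.
\end{equation}

\begin{definition}
A \emph{one-bit algorithm} queries points of $\R^n$, observes the vector $\sgn(\Ghat(x))$ at each query $x$, and outputs a point $\widehat x$. Its queries and output are arbitrary measurable functions of the earlier observations and of its own randomness. Its error is $\|\Gsf(\widehat x)\|_1/n$.
\end{definition}

Without compression, the problem has polynomial complexity. Indeed, $\E\|\Ghat(x)\|_2^2\le(n+1)\|\Gsf(x)\|_2^2$, so by~\eqref{Eq:Firm} the update $x^+=x-\Ghat(x)/(n+1)$ satisfies
$$\E\|x^+-x^\ast\|_2^2\le\|x-x^\ast\|_2^2-\|\Gsf(x)\|_2^2/(n+1).$$
Starting from zero, a random one of the first $\lceil(n+1)/\eps^2\rceil$ iterates thus has expected error at most $\eps$.

Algorithm~\ref{Alg:Sign} is $\signProx$, with a step size $\alpha$ that may differ from the proximal parameter. Algorithm~\ref{Alg:Frac} weights past signs by the coefficients of
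\begin{equation}
\label{Eq:Kappa}
\sum_{j\ge0}\kappa_jw^j=(1-\rho w)^{-\beta},\quad\text{that is,}\quad\kappa_0=1,\quad\kappa_j=\rho\,\frac{j-1+\beta}{j}\,\kappa_{j-1}.
\end{equation}
These are damped versions of the classical weights for discrete fractional integration~\cite{Lubich86}. The choice $\beta=\rho=1$ recovers Algorithm~\ref{Alg:Sign}.

\subsection{Theoretical analysis}

\begin{theorem}
\label{Thm:Lower}
Let $0<\eta\le1/8$, $\Lambda=\lceil32/\eta\rceil$, $0<\eps\le\Lambda^{-6}$, and $n\ge\eps^{-7}$. Consider any one-bit algorithm that makes
$$T<\exp\left(\frac{\log^2(1/\eps)}{144\log\Lambda}\right)$$
queries. There is a problem satisfying Assumption~\ref{As:Main} on which its error is at least $100\eps$ with probability at least $0.99$. Moreover, $\Psf$ can be taken to be a Euclidean contraction with factor $1-\eps$.
\end{theorem}

\noindent
Section~\ref{Sec:ProofLower} contains the proof. For fixed $\eta$ and $n=\lceil\eps^{-7}\rceil$, the bound is $n^{\Omega(\log n)}$, whereas the uncompressed iteration needs $O(n^{9/7})$ queries. The separation remains superpolynomial when $\eta=n^{-o(1)}$.

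The noise in the proof is symmetric, takes two values, and satisfies $\|\Ghat(x)-\Gsf(x)\|_1\le\eta\|\Gsf(x)\|_1$ surely. The proof also gives the same lower bound when the algorithm observes, in full precision, a deterministic approximation of $\Gsf$ with relative $\ell_1$ error $\eta$.

The next result shows that the order $\log^2(1/\eps)$ is correct.

\begin{theorem}
\label{Thm:Upper}
Under Assumption~\ref{As:Main}, let $T\ge3$, $\beta=1/(200\sqrt{\log T})$, $\rho=1-T^{-1/3}$, and $\alpha=4(1-\rho)^\beta$. The iterates of Algorithm~\ref{Alg:Frac} satisfy
$$\E\left[\frac1T\sum_{t=0}^{T-1}\frac{\|\Gsf(x^t)\|_1}{n}\right]\le108\exp\left(-\frac{\sqrt{\log T}}{600}\right).$$
\end{theorem}

\noindent
We prove this in Section~\ref{Sec:ProofUpper}. Returning a uniformly random iterate gives a one-bit algorithm. Hence, for fixed $\eta$, $\eps\to0$, and any $n\ge\eps^{-7}$, the optimal number of sign vectors for expected error $\eps$ is
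\begin{equation}
\exp\left(\Theta\left(\log^2(1/\eps)\right)\right).
\end{equation}
The constants have not been optimized, and the comparison is asymptotic.

Finally, we show that an objective function removes the difficulty.

\begin{assumption}
\label{As:Comp}
For composite minimization, we assume the following.
\begin{enumerate}[label=(\alph*)]
\item The function $d$ has an $L$-Lipschitz gradient, $r$ is closed, proper, and convex, and $f^\ast=\inf(d+r)$ is finite.
\item The operator is $\Psf(x)=\prox_{\gamma r}(x-\gamma\nabla d(x))$, where $\gamma>0$ and $\gamma L\sqrt n\le1/4$.
\item The estimates satisfy Assumption~\ref{As:Main}(c).
\end{enumerate}
\end{assumption}

\noindent
We use the forward--backward envelope of Patrinos and Bemporad~\cite{PB13},
\begin{equation}
\label{Eq:FBE}
\varphi(x)\defn\min_z\left\{d(x)+\ip{\nabla d(x)}{z-x}+r(z)+\frac{1}{2\gamma}\|z-x\|_2^2\right\}.
\end{equation}

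\begin{theorem}
\label{Thm:Comp}
Under Assumption~\ref{As:Comp}, let $D>0$ be an upper bound on $\gamma(\varphi(0)-f^\ast)$, and let $\alpha=\sqrt{D/(nT)}$. The iterates of Algorithm~\ref{Alg:Sign} satisfy
$$\E\left[\frac1T\sum_{t=0}^{T-1}\frac{\|\Gsf(x^t)\|_1}{n}\right]\le4\sqrt{\frac{D}{nT}}.$$
\end{theorem}

\noindent
The short proof is in Section~\ref{Sec:ProofComp}. If $d=0$ and $r$ has a minimizer in $[-1,1]^n$, one can take $D=n/2$. Thus $\lceil8/\eps^2\rceil$ sign vectors suffice for every proximal satisfying Assumption~\ref{As:Main}, while general firmly nonexpansive operators require quasi-polynomially many.

\section{Illustration of the lower bound}

The hard residual is a weighted sum of random sign patterns, called \emph{codewords}, indexed by the nodes of a tree. A node of weight $\mu$ passes weight $\Lambda\mu$ to its first child whose codeword has not been matched by the query. Siblings occupy disjoint coordinates.

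For a small example, take two levels, four children per node, and $\Lambda=10$, and neglect correlations between different codewords. At $x=0$, node $1$ has weight $10$ and its first child has weight $100$. Node $1$ accounts for only $1/11$ of the $\ell_1$-norm, so the noise can erase all of its signs. The algorithm sees the child. Once it matches that codeword, the weight moves to the second child, and so on. Node $1$ becomes visible when all four children have been matched. Matching node $1$ then activates node $2$, which has four new children.

The algorithm could instead match the first three children partially and spread their weight as $(25,25,25,25)$. This halves the Euclidean norm of their contribution, but leaves its $\ell_1$-norm unchanged. The parent therefore stays hidden. With $M$ children per node, each level multiplies the number of queries by $M$. We will see that keeping the operator monotone costs only a factor $2\Lambda^2$ per level, \emph{independently of $M$}. With $J$ levels and $M=\Lambda^J$, this gives $M^J$ queries for a problem whose dimension and condition number are polynomial in $M$.

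\section{Conclusion}

Under a small fixed relative noise, fixed points of firmly nonexpansive operators can be found from signs with $\exp(\Theta(\log^2(1/\eps)))$ queries, and no faster. Polynomial guarantees therefore need more structure, more accurate estimates, or an encoder that uses the magnitudes before discarding them, as error feedback does. Our lower bound uses the noise in an essential way. It does not decide whether polynomially many queries suffice when every sign is exact.

\section{Appendix}

\subsection{Proof of Theorem~\ref{Thm:Lower}}
\label{Sec:ProofLower}

Revealing random directions one at a time, and separating them by increasing offsets, are standard devices in oracle lower bounds~\cite{Nem94,WS17,CDHS20}. Traversals of trees also appear in lower bounds for swap regret~\cite{DDFG24,PengR24}. The new ingredients are the monotone operator on the tree and the way it conceals ancestors in the $\ell_1$-norm.

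\paragraph{Parameters and codewords.}
Set
$$J=\left\lfloor\frac{\log(1/\eps)}{6\log\Lambda}\right\rfloor\ge1,\qquad M=\Lambda^J,\qquad m=\left\lfloor\frac{n}{JM}\right\rfloor.$$
Since $\Lambda\ge256$, we have
\begin{equation}
\label{Eq:Params}
\eps\le M^{-6},\qquad256J^2\le M,\qquad m\ge M^{40},\qquad n\le2JMm\le M^2m/128.
\end{equation}
Also $J\ge\log(1/\eps)/(12\log\Lambda)$, so the hypothesis on $T$ gives $T<M^J$.

The nodes are the words of length $1,\dots,J$ over $\{1,\dots,M\}$. The empty word $\varnothing$ is the root, and is not counted as a node. The length of $v$ is $|v|$, and the children of $p$ are $p1,\dots,pM$. Fix $JM$ disjoint groups of $m$ coordinates, indexed by pairs $(k,b)$. A node $v$ of length $k$ with last letter $b$ has a codeword $a_v\in\R^n$. Its entries are independent uniform signs on group $(k,b)$ and zero elsewhere. Different codewords are independent.

Until the last step of the proof, we fix codewords satisfying
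\begin{equation}
\label{Eq:Incoh}
|\ip{a_v}{a_w}|\le mM^{-17}\quad\text{for all }v\ne w.
\end{equation}
By Gershgorin's theorem, for every set $S$ of at most $M^{17}$ nodes,
\begin{equation}
\label{Eq:Gram}
\text{the Gram matrix of }(a_v)_{v\in S}\text{ has norm at most }2m.
\end{equation}

\paragraph{The weights.}
Let $\omega_k=(2\Lambda^2)^{-k}$ and $\zeta=M^{-4}$. Note that $\omega_k\ge M^{-3}$ for $k\le J$. For $y\in[-1,1]^n$ and a node $v$ with last letter $b$, define
$$c_v=\ip{a_v}{y}/m,\qquad z_v=c_v/\omega_{|v|}+2b\zeta.$$
We define weights from the root down, starting with $\mu_\varnothing=1$. Given $\mu_p$, assign each real number $\ell\le\Lambda\mu_p$ to the first child $pb$ with $z_{pb}\le\ell$, if there is one. The weight $\mu_{pb}$ is the length of the interval assigned to $pb$. Equivalently,
\begin{equation}
\label{Eq:Weights}
\sum_{j\le b}\mu_{pj}=\Big(\Lambda\mu_p-\min_{j\le b}z_{pj}\Big)_+,\qquad b=1,\dots,M.
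\end{equation}
Set
$$\Fsf(y)\defn-\sum_v\mu_va_v.$$

Call $v$ \emph{active} if $\mu_v>0$. Call it \emph{quiet} if $|c_v|\le M^{-7}$, and \emph{loud} otherwise. A quiet node with last letter $b$ has $z_v\in[(2b-1)\zeta,(2b+1)\zeta]$. Consequently,
\begin{equation}
\label{Eq:Quiet}
\text{a quiet node is inactive if its parent has weight zero or if it has an earlier quiet sibling.}
\end{equation}

\begin{lemma}
\label{Lem:Sparse}
At most $M^{16}$ nodes are active at any $y\in[-1,1]^n$.
\end{lemma}
\begin{proof}
For a set $S$ of at most $M^{17}$ loud nodes,~\eqref{Eq:Gram} gives $\sum_{v\in S}c_v^2\le2n/m\le4JM$. Since $4JM^{15}\le M^{17}$, there are fewer than $4JM^{15}$ loud nodes in total. By~\eqref{Eq:Quiet}, every active node is reached from the root or from a loud node by repeatedly passing to the first quiet child. Each such chain contains at most $J$ nodes. The number of active nodes is thus at most $4J^2M^{15}\le M^{16}$.
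\end{proof}

\begin{lemma}
\label{Lem:Coco}
Let $L_0=8M^3$. For all $y,y'\in[-1,1]^n$,
$$\ip{\Fsf(y)-\Fsf(y')}{y-y'}\ge\|\Fsf(y)-\Fsf(y')\|_2^2/L_0.$$
\end{lemma}
\begin{proof}
Write $\Delta$ for the difference between values at the two points. Fix a parent $p$, and put $h_b=\sum_{j\le b}\mu_{pj}$ and $w_b=h_b-\Lambda\mu_p+z_{pb}$. By~\eqref{Eq:Weights}, $w_b\ge0$, $\mu_{pb}\ge0$, and $w_b\mu_{pb}=0$. Hence $\Delta\mu_{pb}\Delta w_b\le0$. Summing over $b$,
\begin{align*}
-\sum_b\Delta\mu_{pb}\Delta z_{pb}
&\ge\sum_b\Delta\mu_{pb}\Delta h_b-\Lambda\Delta\mu_p\Delta h_M\\
&=\frac12\sum_b(\Delta\mu_{pb})^2+\frac12(\Delta h_M)^2-\Lambda\Delta\mu_p\Delta h_M\\
&\ge\frac12\sum_b(\Delta\mu_{pb})^2-\frac{\Lambda^2}{2}(\Delta\mu_p)^2.
\end{align*}
Multiply by $m\omega_{|p|+1}$ and sum over all parents, including the root. Since $\Delta\mu_\varnothing=0$ and $\Lambda^2\omega_{k+1}=\omega_k/2$,
$$\ip{\Delta\Fsf}{\Delta y}=-m\sum_v\omega_{|v|}\Delta\mu_v\Delta z_v\ge\frac m4\sum_v\omega_{|v|}(\Delta\mu_v)^2\ge\frac{m}{4M^3}\|\Delta\mu\|_2^2.$$
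Lemma~\ref{Lem:Sparse} and~\eqref{Eq:Gram} give $\|\Delta\Fsf\|_2^2\le2m\|\Delta\mu\|_2^2$, and the claim follows.
\end{proof}

\paragraph{The operator.}
Let $x^\ast=(2\Lambda)^{-1}\sum_{|v|=1}a_v$, so that $\|x^\ast\|_\infty\le1/2$. At $x^\ast$, nodes of length one have $z_v>\Lambda$, and all other nodes have $c_v=0$. All nodes are therefore inactive, and $\Fsf(x^\ast)=0$.

For $x\in\R^n$, let $y$ be its projection onto $[-1,1]^n$, and let $q=x-y$. Define
\begin{equation}
\Asf(x)=\Fsf(y)+L_0q,\qquad\Hsf(x)=\Asf(x)+M^{-2}(x-x^\ast),\qquad\Gsf(x)=\frac{\Hsf(x)}{17M^3},
\end{equation}
and $\Psf(x)=x-\Gsf(x)$. Then $x^\ast$ is a fixed point. Projection gives $\ip{\Delta q}{\Delta y}\ge0$, so Lemma~\ref{Lem:Coco} yields
$$\ip{\Delta\Asf}{\Delta x}\ge\frac{\|\Delta\Fsf\|_2^2}{L_0}+\ip{\Delta\Fsf}{\Delta q}+L_0\|\Delta q\|_2^2\ge\frac{\|\Delta\Asf\|_2^2}{2L_0}.$$
By the Cauchy--Schwarz inequality,
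$$\|\Delta\Hsf\|_2^2\le(2L_0+M^{-2})\left(\frac{\|\Delta\Asf\|_2^2}{2L_0}+M^{-2}\|\Delta x\|_2^2\right)\le17M^3\ip{\Delta\Hsf}{\Delta x}.$$
This is~\eqref{Eq:Firm}. Furthermore,
$$\|\Delta\Psf\|_2^2\le\|\Delta x\|_2^2-\ip{\Delta\Gsf}{\Delta x}\le\left(1-\frac{1}{17M^5}\right)\|\Delta x\|_2^2,$$
so $\Psf$ contracts by a factor at most $1-1/(34M^5)\le1-\eps$.

\paragraph{The residual is large.}
List the nodes as $u_1,\dots,u_K$ in postorder. That is, the subtrees of the children of a node are listed from left to right, followed by the node itself. We have $M^J\le K\le2M^J$. The \emph{frontier} of $x$ is the first node $u$ such that $u$ and all later nodes are quiet at $y$. It exists exactly when $u_K$ is quiet.

Suppose that $x$ has frontier $u$. Let $\varnothing=p_0,p_1,\dots,p_k=u$ be the path to $u$, and put
$$W=\sum_{i=0}^{k-1}\mu_{p_i}\ge1.$$
Ancestors follow their descendants in the list, so $p_1,\dots,p_k$ are all quiet.

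\begin{lemma}
\label{Lem:Large}
If $x$ has a frontier, then $\|\Hsf(x)\|_1\ge m\Lambda W/9$. In particular, $\|\Gsf(x)\|_1/n\ge100\eps$.
\end{lemma}
\begin{proof}
Let $v$ have the largest weight among the nodes that use a given group. By~\eqref{Eq:Incoh} and Lemma~\ref{Lem:Sparse}, the $\ell_1$-norm of $\Fsf(y)$ on this group is at least
$$-\ip{a_v}{\Fsf(y)}\ge m\mu_v(1-1/M)\ge m\mu_v/2.$$
The children of $p_0,\dots,p_{k-1}$ all use different groups. As $p_i$ is quiet,~\eqref{Eq:Weights} shows that the children of $p_{i-1}$ have total weight at least $\Lambda\mu_{p_{i-1}}-(2M+1)\zeta$. Since $J(2M+1)\zeta\le1$, we obtain
\begin{equation}
\label{Eq:FLarge}
\|\Fsf(y)\|_1\ge m(\Lambda W-1)/2.
\end{equation}

Next, write $\Hsf(x)=\Fsf(y)+(L_0+M^{-2})q+M^{-2}(y-x^\ast)$, and let $C$ be the set of coordinates with $\Fsf(y)_iq_i<0$. On $C$ we have $y_i=\sgn(q_i)$, and hence $\Fsf(y)_i(y_i-x_i^\ast)\le-|\Fsf(y)_i|/2$. Off $C$, this product is at most $3|\Fsf(y)_i|/2$. The sum of all these products is nonnegative, by Lemma~\ref{Lem:Coco} and $\Fsf(x^\ast)=0$. Thus at least a quarter of $\|\Fsf(y)\|_1$ lies off $C$, where adding a positive multiple of $q$ causes no cancellation. By~\eqref{Eq:FLarge} and~\eqref{Eq:Params},
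$$\|\Hsf(x)\|_1\ge\frac{m(\Lambda W-1)}{8}-\frac{2n}{M^2}\ge\frac{m\Lambda W}{9}.$$
Finally, $\|\Gsf(x)\|_1/n\ge\Lambda/(306JM^4)\ge M^{-5}\ge100\eps$.
\end{proof}

\paragraph{Later codewords contribute little.}

\begin{lemma}
\label{Lem:Hide}
If $x$ has frontier $u=u_j$, there are vectors $g$ and $e>0$, determined by $x$, $j$, and $a_{u_1},\dots,a_{u_j}$ alone, such that
$$|\Hsf(x)_i-g_i|\le e_i\quad\text{for all }i,\qquad\text{and}\qquad3\|e\|_1\le\eta\|\Hsf(x)\|_1.$$
\end{lemma}
\begin{proof}
Compute $\widetilde z$ and $\widetilde\mu$ in the same way as $z$ and $\mu$, after replacing $c_v$ by zero for $u$ and all later nodes. These nodes are quiet in both computations. A node after $u$ that is not its ancestor is a later sibling of some $p_i$, or a descendant of such a sibling. By~\eqref{Eq:Quiet}, it has weight zero in both computations.

Consider the assignment of numbers $\ell$ to the children of any other parent $p$. If $p$ is $u$ or precedes $u$, its children have the same thresholds in both computations. The assignments then differ only between $\Lambda\mu_p$ and $\Lambda\widetilde\mu_p$. If $p=p_{i-1}$, the children before $p_i$ have the same thresholds, and those after $p_i$ receive nothing. The assignments can then also differ between $z_{p_i}$ and $\widetilde z_{p_i}$, an interval of length at most $\zeta$. Therefore $D_l=\sum_{|v|=l}|\mu_v-\widetilde\mu_v|$ satisfies
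$$D_0=0,\qquad D_l\le2\Lambda D_{l-1}+2\zeta.$$
Summing the resulting geometric series gives
\begin{equation}
\label{Eq:Stable}
\|\mu-\widetilde\mu\|_1\le\zeta(2\Lambda)^J\le M^{-2}.
\end{equation}

With absolute values taken entrywise and $\mathbf 1$ the all-ones vector, define
\begin{equation}
\label{Eq:ge}
g=-\sum_{l\le j}\widetilde\mu_{u_l}a_{u_l}+(L_0+M^{-2})q,\qquad e=3M^{-2}\mathbf 1+\sum_{i=1}^{k-1}\widetilde\mu_{p_i}|a_{p_i}|.
\end{equation}
The vector $|a_{p_i}|$ is the indicator of a known group, so $g$ and $e$ use no codeword after $u_j$. We have
$$\Hsf(x)-g=-\sum_v(\mu_v-\widetilde\mu_v)a_v-\sum_{i=1}^{k-1}\widetilde\mu_{p_i}a_{p_i}+M^{-2}(y-x^\ast),$$
which is bounded entrywise by $e$, by~\eqref{Eq:Stable}. Also,
$$\|e\|_1\le3n/M^2+m(W-1+M^{-2})\le mW.$$
Lemma~\ref{Lem:Large} now gives $3\|e\|_1\le(27/\Lambda)\|\Hsf(x)\|_1\le\eta\|\Hsf(x)\|_1$.
\end{proof}

\paragraph{The estimate.}
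If $x$ has no frontier, let $\Ghat(x)=\Gsf(x)$. Otherwise, draw a uniform sign $\xi$ and set
$$17M^3\,\Ghat(x)_i=\begin{cases}\Hsf(x)_i,&|g_i|>e_i,\\ \Hsf(x)_i+3\xi e_i,&|g_i|\le e_i.\end{cases}$$
This estimate is unbiased, and Lemma~\ref{Lem:Hide} gives Assumption~\ref{As:Main}(c). In the second case $|\Hsf(x)_i|\le2e_i$, so the observed signs are
\begin{equation}
\label{Eq:Reply}
\sgn(\Ghat(x)_i)=\begin{cases}\sgn(g_i),&|g_i|>e_i,\\ \xi,&|g_i|\le e_i.\end{cases}
\end{equation}

\paragraph{One codeword per query.}
Now let the codewords be random. Count the output as one more query, so that there are $T+1\le K$ queries. Consider a simulated run in which, at query $t=1,\dots,T+1$, the oracle treats $u_t,\dots,u_K$ as quiet without testing them. It finds the resulting frontier and replies by~\eqref{Eq:ge} and~\eqref{Eq:Reply}. These formulas are defined whether or not~\eqref{Eq:Incoh} holds.

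The reply to query $t$ uses only $a_{u_1},\dots,a_{u_t}$. By induction, query $t$ is independent of $a_{u_j}$ for every $j\ge t$. Its projection lies in $[-1,1]^n$, so Hoeffding's inequality shows that such a $u_j$ is loud with probability at most $2\exp(-mM^{-14}/2)$. Similarly, each pair violates~\eqref{Eq:Incoh} with probability at most $2\exp(-mM^{-34}/2)$. Since $K\le2M^J\le2e^M$, the probability that any of these events occurs is at most
$$4K^2\exp(-M^6/2)\le0.01.$$

By averaging, there is a fixed choice of codewords satisfying~\eqref{Eq:Incoh} for which, with probability at least $0.99$, every node treated as quiet is in fact quiet. On this event, the simulated run coincides with the true run that uses the same random choices, and the output has a frontier. By Lemma~\ref{Lem:Large}, its error is at least $100\eps$. This proves the theorem. The last step applies unchanged if the oracle returns the real vector $g/(17M^3)$ in place of~\eqref{Eq:Reply}, which proves the remark after the theorem. \qed

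\subsection{Proof of Theorem~\ref{Thm:Upper}}
\label{Sec:ProofUpper}

We add up monotonicity inequalities with weights given by a convolution kernel, in the manner of Zames and Falb~\cite{ZF68}. We only use that $\Gsf$ is monotone and $1$-Lipschitz, both of which follow from~\eqref{Eq:Firm}.

Let $h=T^{-1/3}$, $\delta=h^\beta=\exp(-\sqrt{\log T}/600)$, and $I=\{0,\dots,T-1\}$, so that $\alpha=4\delta$. Put $s^t=0$ for $t\notin I$, and define
$$y_t=-\alpha\sum_{j\ge0}\kappa_js^{t-j},\qquad g_t=\Gsf(y_t),\qquad t\in\Z.$$
Thus $y_t=x^{t+1}$ for $t\in I$. The weights $\kappa_j$ decrease from $1$ to $0$ and sum to $1/\delta$. Hence $\|y_t\|_\infty\le4$ and $\|y_t-y_{t-1}\|_\infty\le2\alpha$. For $t\in I$, it follows that
\begin{equation}
\label{Eq:Apriori}
\|g_t\|_2\le5\sqrt n,\qquad\|g_t\|_1\le5n,\qquad\|g_t-\Gsf(x^t)\|_1\le8\delta n.
\end{equation}

\paragraph{The kernel.}
Define the real symmetric sequence $(q_k)$ by
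$$\sum_{k\in\Z}q_ke^{ik\theta}=|1-\rho e^{i\theta}|^\beta=(1+\rho^2)^{\beta/2}\left(1-\frac{2\rho}{1+\rho^2}\cos\theta\right)^{\beta/2}.$$
The nonconstant Taylor coefficients of $(1-w)^{\beta/2}$ are negative, and powers of $\cos\theta$ have nonnegative Fourier coefficients. So $q_k\le0$ for $k\ne0$, while $\sum_kq_k=\delta$. The sequence $q$ is also the autocorrelation of the Taylor coefficients $b_j$ of $(1-\rho w)^{\beta/2}$. These satisfy $\sum|b_j|\le2$ and $\sum j|b_j|=(\beta/2)\rho h^{\beta/2-1}\le1/(2h)$. Thus the boundary weights $\nu_t=\sum_{k\notin I}|q_{t-k}|$ obey
$$\sum_{t\in I}\nu_t\le\sum_k|k||q_k|\le2/h.$$

Monotonicity and $\Gsf(x^\ast)=0$ give
$$\sum_{t,k\in I}q_{t-k}\ip{g_t}{y_k-x^\ast}=\sum_{\substack{t,k\in I\\t<k}}|q_{t-k}|\ip{g_t-g_k}{y_t-y_k}+\sum_{t\in I}(\delta+\nu_t)\ip{g_t}{y_t-x^\ast}\ge0.$$
Let $\Bsf$ denote convolution with $q*\kappa$. For $t\in I$,
$$\sum_{k\in I}q_{t-k}(y_k-x^\ast)=-\alpha(\Bsf s)_t-\sum_{k\notin I}q_{t-k}y_k-(\delta+\nu_t)x^\ast.$$
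The last two terms together have maximum norm at most $\delta+5\nu_t$. Using~\eqref{Eq:Apriori} and $\delta\ge h$, we obtain
\begin{equation}
\label{Eq:Multiplier}
\sum_{t\in I}\ip{g_t}{(\Bsf s)_t}\le\frac14\sum_{t\in I}\|g_t\|_1+13nT^{2/3}.
\end{equation}

\paragraph{The filter $\Bsf$ is close to the identity.}
For $p\ge2$, convolution with the sequence equal to $1/(\pi k)$ for $k\ne0$, and to zero for $k=0$, has norm $\cot(\pi/(2p))\le2p/\pi$ on $\ell_p(\Z)$~\cite{BK19}. The norm is the same on real and complex sequences. The indicator of an arc $[v,\pi]$ has Fourier coefficients $(e^{-ikv}-e^{-ik\pi})/(2\pi ik)$ for $k\ne0$, and a constant coefficient in $[0,1]$. Since modulation is an isometry of $\ell_p$, this indicator is a multiplier of norm at most $1+2p/\pi$.

The symbol of $\Bs f$ is $b(\theta)=\exp(-i\beta\arg(1-\rho e^{i\theta}))$. It satisfies $b(-\pi)=1$ and has total variation $4\beta\arcsin\rho\le2\pi\beta$. Writing $b(\theta)-1=\int_{-\pi}^\pi\mathbf 1_{[v,\pi]}(\theta)\,b'(v)\,dv$ shows that
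$$\|\Bsf-\mathsf{Id}\|_{\ell_p\to\ell_p}\le2\pi\beta(1+2p/\pi)\le8\beta p.$$
Take $p=1/(32e\beta)\ge2\sqrt{\log T}\ge2$, and let $u=\Bsf s-s$. Applying this bound to each coordinate,
$$\sum_{(t,i):\,|u_{t,i}|>1/4}u_{t,i}^2\le4^{p-2}(8\beta p)^pnT=\frac{e^{-p}nT}{16}.$$
Split the entries of $u$ according to whether their magnitude exceeds $1/4$, and apply Cauchy--Schwarz and~\eqref{Eq:Apriori} to the large ones. This gives
\begin{equation}
\label{Eq:Spikes}
-\sum_{t\in I}\ip{g_t}{u_t}\le\frac14\sum_{t\in I}\|g_t\|_1+2nTe^{-\sqrt{\log T}}.
\end{equation}

Add~\eqref{Eq:Multiplier} and~\eqref{Eq:Spikes}, and replace $g_t$ by $\Gsf(x^t)$ at a cost of $12\delta nT$. Both $T^{-1/3}$ and $e^{-\sqrt{\log T}}$ are at most $\delta$, so
$$\sum_{t\in I}\ip{\Gsf(x^t)}{s^t}\le\frac12\sum_{t\in I}\|\Gsf(x^t)\|_1+27\delta nT.$$
This holds for every realization. Taking expectations and applying~\eqref{Eq:Corr} conditionally on the past proves the theorem. \qed

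\subsection{Proof of Theorem~\ref{Thm:Comp}}
\label{Sec:ProofComp}

The minimum in~\eqref{Eq:FBE} is attained at $z=\Psf(x)$, and $\varphi\ge f^\ast$ because $\gamma L\le1$. Let $x^+=x+v$. Using the same $z$ as a candidate in $\varphi(x^+)$, we find
\begin{align*}
\varphi(x^+)-\varphi(x)\le{}&d(x^+)-d(x)-\ip{\nabla d(x^+)}{v}-\ip{\nabla d(x^+)-\nabla d(x)}{\Gsf(x)}\\
&+\frac1\gamma\ip{\Gsf(x)}{v}+\frac{1}{2\gamma}\|v\|_2^2.
\end{align*}
The smoothness of $d$ then implies
$$\gamma(\varphi(x^+)-\varphi(x))\le\ip{\Gsf(x)}{v}+\gamma L\|v\|_2\|\Gsf(x)\|_2+\|v\|_2^2.$$
For $v=-\alpha\,\sgn(\Ghat(x))$, inequality~\eqref{Eq:Corr} and $\gamma L\sqrt n\le1/4$ yield
$$\gamma\,\E[\varphi(x^+)-\varphi(x)\mid x]\le-\frac\alpha2\|\Gsf(x)\|_1+\alpha^2n.$$
Telescoping over $T$ iterations bounds the expected average of $\|\Gsf(x^t)\|_1/n$ by $2D/(\alpha nT)+2\alpha=4\sqrt{D/(nT)}$. \qed

\begin{thebibliography}{99}

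\bibitem{EB92}
J.~Eckstein and D.~P. Bertsekas, ``On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' {\em Math. Program.}, vol.~55, pp.~293--318, 1992.

\bibitem{SWK19}
Y.~Sun, B.~Wohlberg, and U.~S. Kamilov, ``An online plug-and-play algorithm for regularized image reconstruction,'' {\em IEEE Trans. Comput. Imag.}, vol.~5, 2019.

\bibitem{PRTW21}
J.-C. Pesquet, A.~Repetti, M.~Terris, and Y.~Wiaux, ``Learning maximally monotone operators for image recovery,'' {\em SIAM J. Imaging Sci.}, vol.~14, 2021.

\bibitem{Lieder21}
F.~Lieder, ``On the convergence rate of the Halpern-iteration,'' {\em Optim. Lett.}, vol.~15, 2021.

\bibitem{PR22}
J.~Park and E.~K. Ryu, ``Exact optimal accelerated complexity for fixed-point iterations,'' in {\em Proc. ICML}, 2022.

\bibitem{BWAA18}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in {\em Proc. ICML}, 2018.

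\bibitem{XK18}
X.~Xu and U.~S. Kamilov, ``signProx: One-bit proximal algorithm for nonconvex stochastic optimization,'' arXiv:1807.08023, 2018.

\bibitem{KRSJ19}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in {\em Proc. ICML}, 2019.

\bibitem{BRDRG22}
A.~Beznosikov, P.~Richt\'arik, M.~Diskin, M.~Ryabinin, and A.~Gasnikov, ``Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees,'' in {\em Proc. NeurIPS}, 2022.

\bibitem{Vasin25}
A.~Vasin, V.~Krivchenko, D.~Kovalev, F.~Stonyakin, N.~Tupitsa, P.~Dvurechensky, M.~Alkousa, N.~Kornilov, and A.~Gasnikov, ``On solving minimization and min-max problems by first-order methods with relative error in gradients,'' arXiv:2503.06628, 2025.

\bibitem{VG26}
A.~Vasin and A.~Gasnikov, ``Applying potential theory to lower bounds for gradient methods with a relative error oracle,'' arXiv:2611.38643, 2026.

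\bibitem{TYZ26}
H.~Tao, D.~Yu, and L.~Zhang, ``When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds,'' arXiv:2605.06615, 2026.

\bibitem{CLY24}
X.~Chen, Y.~Li, and M.~Yannakakis, ``Computing a fixed point of contraction maps in polynomial queries,'' in {\em Proc. STOC}, 2024.

\bibitem{AGZG26}
A.~Anikin, A.~Gornov, T.~Zarodnyuk, and A.~Gasnikov, ``Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity,'' arXiv:2609.37444, 2026.

\bibitem{Lubich86}
C.~Lubich, ``Discretized fractional calculus,'' {\em SIAM J. Math. Anal.}, vol.~17, 1986.

\bibitem{PB13}
P.~Patrinos and A.~Bemporad, ``Proximal Newton methods for convex composite optimization,'' in {\em Proc. IEEE CDC}, 2013.

\bibitem{Nem94}
A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' {\em J. Complexity}, vol.~10, 1994.

\bibitem{WS17}
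B.~Woodworth and N.~Srebro, ``Lower bound for randomized first order convex optimization,'' arXiv:1709.03594, 2017.

\bibitem{CDHS20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' {\em Math. Program.}, vol.~184, 2020.

\bibitem{DDFG24}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich, ``From external to swap regret 2.0: An efficient reduction for large action spaces,'' in {\em Proc. STOC}, 2024.

\bibitem{PengR24}
B.~Peng and A.~Rubinstein, ``Fast swap regret minimization and applications to approximate correlated equilibria,'' in {\em Proc. STOC}, 2024.

\bibitem{ZF68}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' {\em SIAM J. Control}, vol.~6, 1968.

\bibitem{BK19}
R.~Ba\~nuelos and M.~Kwa\'snicki, ``On the $\ell^p$-norm of the discrete Hilbert transform,'' {\em Duke Math. J.}, vol.~168, pp.~471--504, 2019.

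\end{thebibliography}
\end{document}
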